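# The Query Complexity of Finding More Than One Breaking Point in Circuit Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasi-minimal circuit reproduces a behavior of a neural network and comes with one *breaking point*, a neuron whose removal destroys that behavior. Binary search finds one among $n$ neurons with $\lceil\log_2 n\rceil$ faithfulness tests. We ask what a second breaking point of the same circuit costs, and more generally what $k$ of them cost. (1) Deterministic procedures need $\Theta(kn)$ tests for every $2\le k\le n$, and $(k-1)n\pm O(\log n)$ for fixed $k$. The lower bound holds for multi-layer perceptrons with one hidden layer. (2) A randomized procedure that never errs needs only $O(k^2+k\log^6 n)$ tests in expectation. It assumes nothing about the architecture or the faithfulness criterion, not even monotonicity. (3) Every randomized procedure needs $\Omega(k^2+k\log n)$ tests. Thus randomness gives no asymptotic advantage for quasi-minimal or locally minimal circuits, the two ends of this scale, but an exponential advantage in between. We also show that no procedure can be both this fast and reproducible.

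## 1 Introduction

Circuit discovery looks for the parts of a neural network that are responsible for a behavior. Adolfi, Vilas and Wareham (2025) showed that most formal versions of this task are intractable, and identified an exception. If we ask only for a faithful circuit together with one neuron that it cannot lose, binary search along a sequence of ablations suffices. They call the result a *quasi-minimal* circuit.

**One breaking point and its limits.** Accounts of a mechanism usually involve several components that are needed together. One would therefore like several breaking points of a single circuit. Repeating the binary search does not provide them. A neuron $v$ may be needed only to cancel the effect of another neuron $w$. If the second search ablates $w$, it undoes the finding of the first. Repeated greedy pruning avoids this problem, but it takes at least linearly many tests in the worst case, and each test is a run of the model or a call to a verifier.

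**The price of further breaking points.** It has not been clear whether the logarithmic cost is peculiar to a single breaking point. We show that this depends on whether the experiments may be randomized.

### 1.1 Contributions

- We define $k$-quasi-minimality, which interpolates between quasi-minimality and local minimality.
- We determine its deterministic cost for all $k$, including the leading constant when $2\le k=o(n)$.
- We give an exponentially faster randomized algorithm for arbitrary faithfulness criteria, and prove that it is optimal up to polylogarithmic factors.

### 1.2 Overview of results

- Deterministically, two breaking points require $n-1$ tests.
- With randomness, any polylogarithmic number of breaking points can be found with polylogarithmically many tests. For $k\ge\log^6 n$, the cost is $\Theta(k^2)$.
- A procedure that usually returns the same answer needs $\Omega((kn)^{1/3})$ tests for $k\ge2$.

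### 1.3 Related work

The closest works are Adolfi et al. (2025) and Hadad, Katz and Bassan (2026). The latter extend binary search to arbitrary faithfulness predicates. They also find *locally minimal* circuits, in which every neuron is a breaking point, with $O(n^2)$ tests. That notion and bound appear in delta debugging as 1-minimality (Zeller & Hildebrandt, 2002). A notion similar to quasi-minimality is due to Ramaswamy (2019), who argues that only sublinearly many experiments are feasible in neuroscience. We know of no earlier treatment of the intermediate queries, and no earlier sublinear algorithm for two breaking points of a general predicate. Blanc et al. (2022) and Karthik and Tavenas (2016) study related search problems for Boolean functions, concerning certificates and sensitivity respectively.

Our proofs draw on several existing ideas. The deterministic lower bound follows a critical path, as in Cook's (1974) pebbling argument. It counts dimensions in the manner of bootstrap percolation (Balogh et al., 2012; Hambardzumyan et al., 2020). The randomized algorithm uses the entropy argument of Impagliazzo, Moore and Russell (2014), and a martingale viewpoint related to that of Eldan and Gross (2022). Hiding a random path is a standard source of lower bounds for local search (Aldous, 1983).

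## 2 Breaking points and mechanistic understanding

A breaking point is a verified prediction about an intervention. Table 1 shows what additional breaking points afford. They must belong to the same circuit, because a neuron that one circuit needs may be dispensable in another.

**Table 1:** Affordances by number of breaking points.

| Circuit | Description / Explanation | Prediction / Control |
|---|---|---|
| Quasi-minimal | One neuron that the circuit needs | One verified way to switch off the behavior |
| $k$-quasi-minimal | $k$ neurons needed in the same context | $k$ separate verified ways |
| Locally minimal | No single neuron is superfluous | Any single ablation works |

## 3 Breaking-point queries as computational problems

Let $H$ be the set of $n$ removable neurons. A *faithfulness predicate* is any function $\Phi:2^H\to\{0,1\}$ with $\Phi(H)=1$ and $\Phi(\emptyset)=0$. A circuit $C\subseteq H$ is *faithful* if $\Phi(C)=1$. A neuron $v\in C$ is a *breaking point* of $C$ if $C$ is faithful and $C-v:=C\setminus\{v\}$ is not.

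> **Problem 1. $k$-Quasi-Minimal Circuit ($k$-QMC)**
>
> *Input:* Access to a faithfulness predicate $\Phi$, and an integer $1\le k\le n$.
>
> *Output:* A faithful circuit $C$ and a set of $\min(k,|C|)$ breaking points of $C$.

The case $k=1$ is quasi-minimality, and $k=n$ is local minimality. We obtain local sufficient circuits of a model $\mathcal M$ by letting $\Phi(C)$ say that $C(\mathbf x)=\mathcal M(\mathbf x)$. We obtain circuit patching by letting it say that patching $C$ produces the target output. Global and approximate faithfulness fit the same definition.

### 3.1 Complexity analyses

**Cost model.** A *test* is one evaluation of $\Phi$. Procedures learn about the network only through tests, and we count only tests. Let $D(n,k)$ be the least worst-case cost of a deterministic procedure for $k$-QMC. Let $R(n,k)$ be the same for randomized procedures that succeed with probability at least $2/3$ on every predicate. All our bounds are unconditional.

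**Model architecture.** The upper bounds hold for every predicate. The lower bounds hold for local sufficiency under zero-ablation in multi-layer perceptrons (MLPs) with one input, one hidden layer $H$, at most $kn$ outputs, and weights in $\{-1,0,1\}$.

## 4 Results & Discussion: the cost of breaking points

Table 2 collects the bounds. Formal statements and proofs are in the Appendix.

**Table 2:** Number of tests needed for $k$-QMC.

| Breaking points | Deterministic | Randomized |
|---|---|---|
| $k=1$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| fixed $k\ge2$ | $(k-1)n\pm O(\log n)$ | $\Omega(\log n)$ and $O(\log^6 n)$ |
| any $2\le k\le n$ | $\Theta(kn)$ | $\Omega(k^2+k\log n)$ and $O(k^2+k\log^6 n)$ |
| $k=n$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

The upper bounds in the first and last rows are those of Adolfi et al. and Hadad et al.

### 4.1 Deterministic procedures

Theorems 1 and 2 give
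$$(k-1)(n-k+1)\;\le\;D(n,k)\;\le\;(k-1)(n-k/2)+\lceil\log_2 n\rceil .$$
More precisely, an adversary can withhold the $k$-th breaking point while charging $k-1$ tests for every neuron pruned. Ablating large groups of neurons at once does not lower this price.

The obstacle is non-monotonicity. If supersets of faithful circuits are always faithful, then breaking points survive further pruning, and $k$ successive binary searches suffice.

### 4.2 Randomized procedures

Theorem 3 gives $O(k^2+k\log^6n)$ tests without monotonicity. The $k^2$ term is spent only after the circuit has shrunk to fewer than $2k$ neurons.

The algorithm prunes random batches of neurons until it reaches a *fragile* circuit, one that light random ablation often breaks. It then looks for circuits that are fragile under still lighter ablation. The main lemma describes what happens when this search stalls. At that point we can sample a set of neurons that usually stays faithful under random ablation, although many of its neurons individually raise the failure rate. Their effects are measured against the *same* distribution of circuits. By averaging, many of them are breaking points of one circuit from that distribution.

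Theorem 4 gives the lower bound $\Omega(k^2+k\log n)$. In particular, the quadratic cost of locally minimal circuits cannot be improved, even with randomness.

### 4.3 Reproducible procedures

Call a procedure *reproducible*, or pseudo-deterministic, if for each predicate it returns one particular correct answer with probability at least $2/3$. Corollary 1 shows that such procedures need $\Omega((kn)^{1/3})$ tests for $k\ge2$. On some predicates, therefore, any polylogarithmic procedure for two breaking points gives answers that depend on its random seed.

## 5 Implications, limitations, and future directions

Several jointly needed neurons can be certified with far fewer experiments than there are neurons, however irregularly the network responds to ablation. This requires randomized experiments, and some variation between runs is unavoidable. As with quasi-minimality, the circuit returned need not be small. Three questions remain.

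**(i) Close the logarithmic gap.** We have not optimized the constants or the exponent $6$, and the algorithm is not practical as stated. We do not know whether $R(n,k)=\Theta(k^2+k\log n)$.

**(ii) Determine the price of reproducibility.** It lies between $\Omega((kn)^{1/3})$ and $O(kn)$.

**(iii) Allow richer observations.** Our lower bounds are worst-case, and they do not cover procedures that read weights, logits or gradients.

## References

- F. Adolfi, M. G. Vilas, T. Wareham. The computational complexity of circuit discovery for inner interpretability. *ICLR*, 2025.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- J. Balogh, B. Bollobás, R. Morris, O. Riordan. Linear algebra and bootstrap percolation. *J. Combin. Theory A*, 2012.
- G. Blanc, C. Koch, J. Lange, L.-Y. Tan. The query complexity of certification. *STOC*, 2022.
- A. Chattopadhyay, Y. Dahiya, M. Mahajan. Query complexity of search problems. *MFCS*, 2023.
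- S. A. Cook. An observation on time-storage trade off. *J. Comput. Syst. Sci.*, 1974.
- R. Eldan, R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Inventiones Mathematicae*, 2022.
- I. Hadad, G. Katz, S. Bassan. Formal mechanistic interpretability: Automated circuit discovery with provable guarantees. *ICLR*, 2026. arXiv:2602.16823.
- L. Hambardzumyan, H. Hatami, Y. Qian. Lower bounds for graph bootstrap percolation via properties of polynomials. *J. Combin. Theory A*, 2020.
- R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- Karthik C. S., S. Tavenas. On the sensitivity conjecture for disjunctive normal forms. arXiv:1607.05189, 2016.
- V. Ramaswamy. An algorithmic barrier to neural circuit understanding. bioRxiv 639724, 2019.
- A. Zeller, R. Hildebrandt. Simplifying and isolating failure-inducing input. *IEEE Trans. Software Eng.*, 2002.

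---

# Appendix: Definitions, Theorems and Proofs

## A Preliminaries

We identify $H$ with $\{1,\dots,n\}$. The *children* of a set $S\subseteq H$ are the sets $S-v$ with $v\in S$. We write $x_+=\max(x,0)$. The following lemma transfers our lower bounds to MLPs.

**Lemma 1.** Let a faithfulness predicate $\Phi$ be a conjunction of at most $m$ clauses in the variables $x_v=[v\in C]$. Then $\Phi$ is the local sufficiency predicate of an MLP with one input, hidden layer $H$, $m$ step outputs, and weights in $\{-1,0,1\}$.

*Proof.* Use the input $1$, and give each hidden ReLU neuron weight $1$ and bias $0$. In the circuit $C$, neuron $v$ then has activation $x_v$.

For each clause, create an output neuron with weight $+1$ from its unnegated variables and $-1$ from its negated variables. Its bias is the number of negated variables minus $1/2$. Its pre-activation is the number of true literals minus $1/2$, so it fires exactly when the clause holds. Repeat clauses if necessary to reach $m$ outputs.

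Since $\Phi(H)=1$, the full model outputs all ones. Hence $C$ agrees with it exactly when $\Phi(C)=1$. ∎

In particular, a predicate with at most $m$ unfaithful sets needs only $m$ outputs, one to exclude each set.

## B Deterministic procedures

### B.1 Upper bound

**Theorem 1.** $D(n,k)\le(k-1)(n-k/2)+\lceil\log_2n\rceil$.

*Proof.* Build a chain $H=C_n\supset\dots\supset C_0=\emptyset$ with $|C_s|=s$. At $C_s$, choose $\min(k,s)$ children and test all but the last. If a tested child is faithful, let it be $C_{s-1}$. Otherwise let $C_{s-1}$ be the untested child. This takes
$$\sum_{s=1}^n(\min(k,s)-1)=(k-1)(n-k/2)$$
tests.

Binary search on the chain now finds $s$ with $\Phi(C_s)=1$ and $\Phi(C_{s-1})=0$. Since $C_{s-1}$ is unfaithful, it was the untested child. Thus all $\min(k,s)$ chosen children of $C_s$ are unfaithful. ∎

### B.2 Lower bound

Fix $k\ge2$. For a family $\mathcal A$ of subsets of $H$, let $\mathrm{cl}(\mathcal A)$ be obtained by repeatedly adding any set that has at least $k$ children in the current family.

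**Lemma 2.** If $H\notin\mathrm{cl}(\mathcal A)$ and $H\in\mathrm{cl}(\mathcal A\cup\{C\})$, then $|\mathcal A|\ge(k-1)(n-|C|)$.

*Proof.* Put $\mathcal B=\mathrm{cl}(\mathcal A\cup\{C\})$ and $d=n-|C|$. Every set $S\ne C$ in $\mathcal B\setminus\mathrm{cl}(\mathcal A)$ has $k$ children in $\mathcal B$. At least one of them lies outside $\mathrm{cl}(\mathcal A)$, since otherwise $S\in\mathrm{cl}(\mathcal A)$. Following such children from $H$ gives a chain
$$H=S_0\supset S_1\supset\dots\supset S_d=C,\qquad |S_j|=n-j,$$
in which every $S_j$ with $j<d$ has $k$ children in $\mathcal B$.

Define real polynomials in $z_1,\dots,z_{k-1}$ by
$$\ell_v=1+vz_1+v^2z_2+\dots+v^{k-1}z_{k-1},\qquad p_S=\prod_{v\in H\setminus S}\ell_v .$$
By the Vandermonde determinant, any $k$ of the $\ell_v$ span all polynomials of degree at most one. Also $p_{S-v}=p_S\ell_v$. Hence the polynomials of any $k$ children of $S$ span
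$$\mathrm{span}\{p_S,\;p_Sz_1,\;\dots,\;p_Sz_{k-1}\}.\tag{1}$$

Let $W=\mathrm{span}\{p_S:S\in\mathcal A\cup\{C\}\}$. By (1) and induction, $p_S\in W$ for every $S\in\mathcal B$. In particular, $1=p_H\in W$. By (1) again, $p_{S_j}z_i\in W$ for all $0\le j<d$ and $1\le i\le k-1$.

For fixed $j$, every nontrivial combination of the $p_{S_j}z_i$ has degree exactly $j+1$. So all these polynomials, together with $1$, are linearly independent. Therefore $|\mathcal A|+1\ge\dim W\ge(k-1)d+1$. ∎

**Theorem 2.** Let $2\le k\le n$ and $1\le d\le n-k+1$. Suppose a deterministic procedure always returns either a faithful circuit with $k$ breaking points, or a faithful circuit of size at most $n-d$. Then it makes at least $(k-1)d$ tests on some predicate with at most $kn$ unfaithful sets. In particular, $D(n,k)\ge(k-1)(n-k+1)$.

*Proof.* Suppose it makes fewer tests on all such predicates. An adversary maintains the family $\mathcal A$ of sets it has declared unfaithful, initially empty. Call $Q$ *critical* if $H\in\mathrm{cl}(\mathcal A\cup\{Q\})$. When $Q$ is tested, the adversary answers $1$ if $Q$ is critical. Otherwise it answers $0$ and adds $Q$ to $\mathcal A$.

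This preserves $H\notin\mathrm{cl}(\mathcal A)$. Critical sets remain critical as $\mathcal A$ grows, so they never enter $\mathrm{cl}(\mathcal A)$. The set $H$ is always critical. The empty set never is, because it is a child only of singletons and $k\ge2$.

The answers are therefore consistent with the predicate $\Phi_1$ whose unfaithful sets are exactly $\mathcal A\cup\{\emptyset\}$. So the procedure stops with $|\mathcal A|<(k-1)d$, and $|\mathcal A|+2\le kn$. Let $C$ be the circuit it returns.

If $C$ were not critical, the answers would also be consistent with the predicate whose unfaithful sets are $\mathcal A\cup\{\emptyset,C\}$. The output is wrong on that predicate. So $C$ is critical.

If $C$ had $k$ breaking points under $\Phi_1$, then $k$ of its children would lie in $\mathcal A$, since they are nonempty. This would put $C$ in $\mathrm{cl}(\mathcal A)$, which is impossible for a critical set. Hence $|C|\le n-d$, and Lemma 2 gives $|\mathcal A|\ge(k-1)d$, a contradiction.

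The last claim is the case $d=n-k+1$. ∎

## C A randomized algorithm

By Theorem 1, we may assume that $n$ exceeds a sufficiently large absolute constant. Set
$$\theta=\frac1{10^4\,\ln n\,\ln\ln n},\qquad K=\left\lceil\frac{10^4k}{\theta^2}\right\rceil,\qquad q(r)=1-e^{-r}.$$

### C.1 Random ablation

Give each neuron of $T\subseteq H$ an independent exponential lifetime of mean $1$, and let $T^r$ be the set alive at time $r$. Thus $T^r$ is obtained by ablating each neuron independently with probability $q(r)$. The *failure rate* is
$$u(T,r)=\Pr[\Phi(T^r)=0].$$
Three facts follow directly:

- $u(T,t+r)=\mathbb E\,u(T^t,r)$.
- $u(T-v,r)=\Pr[\Phi(T^r)=0\mid v\notin T^r]$ for $v\in T$ and $r>0$.
- $u(T,r)\le nr$ if $T$ is faithful.

**Definition 1.** A pair $(T,r)$ is *$\alpha$-fragile* if $\Phi(T)=1$ and $u(T,r)\ge\alpha$. It is *rich* if
$$u(T,r)\le2\theta\qquad\text{and}\qquad q(r)\sum_{v\in T}\bigl(u(T-v,r)-3\theta\bigr)_+\ge\theta^2 .$$

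We will track how the conditional failure rate crosses the interval $[3\theta,4\theta]$. Define the convex, continuously differentiable function
$$\psi(x)=\begin{cases}0,&x\le3\theta,\\ (x-3\theta)^2/(2\theta),&3\theta\le x\le4\theta,\\ x-3.5\,\theta,&x\ge4\theta.\end{cases}$$
Then $0\le\psi'\le1$ and $\psi(x)\le(x-3\theta)_+$. Put
$$B(x,m)=\psi(x)-\psi(m)-\psi'(m)(x-m),$$
$$J(T,r)=q(r)\sum_{v\in T}B\bigl(u(T-v,r),\,u(T,r)\bigr).$$
Note that $0\le B\le1$ on $[0,1]^2$. The next two lemmas show that $J$ accounts for the whole failure rate, although no single value of $J$ is large.

**Lemma 3.** If $u(S,h)\le3\theta$, then
$$\psi(1)\,u(S,h)=\int_0^h\mathbb E\,J(S^{h-r},r)\,\frac{dr}{q(r)} .$$

*Proof.* The ablation process is a finite Markov chain with generator
$$\mathcal Lg(T)=\sum_{v\in T}\bigl(g(T-v)-g(T)\bigr).$$
Write $u_r=u(\cdot,r)$. Kolmogorov's equations give $\partial_ru_r=\mathcal Lu_r$ and $\frac d{dt}\mathbb E\,g(S^t)=\mathbb E\,\mathcal Lg(S^t)$. For $G(r)=\mathbb E\,\psi(u_r(S^{h-r}))$, it follows that
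$$-G'(r)=\mathbb E\Bigl[\bigl(\mathcal L(\psi\circ u_r)-\psi'(u_r)\,\mathcal Lu_r\bigr)(S^{h-r})\Bigr]=\frac{\mathbb E\,J(S^{h-r},r)}{q(r)}.$$
We have $G(h)=\psi(u(S,h))=0$. Since $u_0=1-\Phi$, we also have $G(0)=\psi(1)u(S,h)$. Integrating proves the claim. ∎

**Lemma 4.** For all $T$ and $r>0$, $\;J(T,r)\le32\,\theta\ln(1/\theta)$.

*Proof.* Write $m=u(T,r)$, $m_v=u(T-v,r)$ and $q=q(r)$. If $m=0$, then every $m_v=0$ and $J=0$. Assume $m>0$, and let
$$\Delta(x,y)=x\ln(x/y)-x+y\ge0 .$$

Condition the ablated set on the event $\Phi(T^r)=0$. The conditioned law has relative entropy $\ln(1/m)$ with respect to the original product law. Under it, $v$ is ablated with probability $a_v=qm_v/m$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. The marginal at $v$ contributes
$$\Delta(a_v,q)+\Delta(1-a_v,1-q)\ \ge\ \Delta(a_v,q)=\frac qm\,\Delta(m_v,m).$$
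Therefore
$$q\sum_{v\in T}\Delta(m_v,m)\le m\ln(1/m).\tag{2}$$

*Case $m\le8\theta$.* Taylor's formula gives
$$B(x,m)=\int_m^x(x-y)\,\psi''(y)\,dy,\qquad\Delta(x,m)=\int_m^x\frac{x-y}{y}\,dy .$$
Since $\psi''(y)\le4/y$ almost everywhere, $B\le4\Delta$. The function $m\ln(1/m)$ increases on $(0,1/e]$, so (2) yields $J\le4m\ln(1/m)\le32\theta\ln(1/\theta)$.

*Case $m>8\theta$.* Here $B(x,m)=\psi(x)-x+3.5\theta$, which vanishes for $x\ge4\theta$. For $x<4\theta$ we have $B(x,m)\le3.5\theta$ and
$$\Delta(x,m)\ge\Delta(m/2,m)=\frac{1-\ln 2}{2}\,m>\frac m7 .$$
Hence $B(x,m)\le25\theta\,\Delta(x,m)/m$ for all $x\in[0,1]$. Now (2) yields $J\le25\theta\ln(1/m)\le25\theta\ln(1/\theta)$. ∎

### C.2 From a fragile pair to a finer or a rich pair

Let $(S,s)$ be $\theta$-fragile with $s\le1/K$, and put $h=s/2$. Since $\theta\le u(S,s)\le ns$, we have $h>n^{-2}$. Define
$$\Lambda=\int_{n^{-2}}^h\frac{dr}{q(r)}=\ln\frac{e^h-1}{e^{n^{-2}}-1}\le2\ln n .$$

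**Definition 2.** A *probe* from $(S,s)$ is drawn as follows, using no tests.

1. With probability $1/2$ each, let $S_0$ be $S$ or a sample of $S^h$.
2. Independently, draw $r\in[n^{-2},h]$ with density $1/(\Lambda q(r))$.
3. Let $T$ be a fresh sample of $S_0^{\,h-r}$.

The *candidates* of the probe are the pairs $(S_0,h)$, $(S_0,h-r)$ and $(T,r)$. Each has time parameter at most $s/2$.

**Lemma 5 (main lemma).** With probability at least $\theta/10$, some candidate is $2\theta$-fragile or $(T,r)$ is rich.

*Proof.* Call this event *success*, and suppose its probability is below $\theta/10$. Let $\mathcal E$ be the event that $\Phi(S_0)=1$ and $u(S_0,h)<2\theta$. We derive incompatible bounds on $\mathbb E[\mathbf 1_{\mathcal E}J(T,r)]$.

*Lower bound.* Splitting on whether $S^h$ is faithful gives
$$\theta\le u(S,s)=\mathbb E\,u(S^h,h)\le u(S,h)+\mathbb E\bigl[\Phi(S^h)\,u(S^h,h)\bigr]=2\,\mathbb E\bigl[\Phi(S_0)\,u(S_0,h)\bigr].$$
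If $S_0$ is faithful and $\mathcal E$ fails, then $(S_0,h)$ is $2\theta$-fragile and the probe succeeds. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\,u(S_0,h)]\ge\theta/2-\theta/10=0.4\,\theta .$$
Apply Lemma 3 to each $S_0$ for which $\mathcal E$ holds. Since $J/q\le n$, the range $r<n^{-2}$ contributes at most $1/n$ to the integral. Averaging over $S_0$ gives
$$0.4\,\theta\,(1-3.5\theta)\le\frac1n+\Lambda\,\mathbb E[\mathbf 1_{\mathcal E}J(T,r)].$$
For large $n$, this implies
$$\mathbb E[\mathbf 1_{\mathcal E}J(T,r)]\ge\frac{\theta}{6\ln n}.\tag{3}$$

*Upper bound.* Divide $\mathcal E$ into three parts.

- *The probe succeeds.* This has probability below $\theta/10$.
- *The probe fails and $T$ is unfaithful.* Then $u(S_0,h-r)<2\theta$, because $S_0$ is faithful and $(S_0,h-r)$ is not $2\theta$-fragile. But $u(S_0,h-r)$ is the probability that $T$ is unfaithful, given $S_0$ and $r$. So this part has probability at most $2\theta$.
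- *The probe fails and $T$ is faithful.* Then $u(T,r)<2\theta$, so $B(x,u(T,r))=\psi(x)\le(x-3\theta)_+$. Since $(T,r)$ is not rich, $J(T,r)<\theta^2$.

Apply Lemma 4 on the first two parts. As $\ln(1/\theta)\le20\ln\ln n$ for large $n$,
$$\mathbb E[\mathbf 1_{\mathcal E}J(T,r)]\le2.1\,\theta\cdot32\,\theta\ln(1/\theta)+\theta^2\le70\,\theta^2\ln(1/\theta)\le\frac{0.14\,\theta}{\ln n}.$$
This contradicts (3). ∎

### C.3 From a rich pair to $k$ breaking points

When $r$ is small, a given neuron is ablated too rarely for us to measure its effect. We therefore restrict the ablations to a random pool of neurons.

**Lemma 6.** There is a procedure that takes a pair $(T,r)$ with $0<r\le1/K$, makes $O(k\theta^{-3}\log n)$ tests, and either reports failure or returns a faithful circuit with $k$ breaking points. If $(T,r)$ is rich, it returns such a circuit with probability at least $1/2$.

*Proof.* We analyze the procedure on a rich pair. On any pair, it reports failure if a step cannot be completed.

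*Step 1: choose a pool.* Write $q=q(r)$. Let $X_1,\dots,X_K$ be independent copies of $T\setminus T^r$, and let $P$ be their union. Each $v\in T$ lies in $P$ independently with probability $\rho=1-(1-q)^K$. Since $Kq\le1$, we have $Kq/2\le\rho\le Kq$.

Given $P$, the set $X_1$ contains each element of $P$ independently with probability $q/\rho\ge1/K$. Let $X$ denote a sample from this conditional law, and put
$$b=\Pr[\Phi(T\setminus X)=0\mid P],\qquad b_v=\Pr[\Phi((T\setminus X)-v)=0\mid P].$$

By symmetry, $b$ is the conditional expectation of $\frac1K\sum_i\bigl(1-\Phi(T\setminus X_i)\bigr)$ given $P$. So $b$ has mean $u(T,r)$ and variance at most $1/(4K)$. Likewise, $b_v$ has mean $u(T-v,r)$ and variance at most $1/(4K)$. By Chebyshev's inequality, each deviates from its mean by more than $\theta/10$ with probability at most $25/(K\theta^2)\le1/400$. Moreover, $b_v$ depends only on $P-v$, so it is independent of the event $v\in P$.

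Let $w_v=(u(T-v,r)-3\theta)_+$ and $Z=\sum_{v\in P}w_v$. By richness,
$$\mu:=\mathbb EZ\ge K\theta^2/2\ge5000k .$$
Since $\mathrm{Var}\,Z\le\mu$, we have $Z\ge\mu/2$ except with probability $4/\mu\le1/1000$.

The neurons $v\in P$ with $b_v<u(T-v,r)-\theta/10$ contribute at most $\mu/400$ to $Z$ in expectation. They therefore contribute at most $\mu/4$ except with probability $1/100$. Every other $v\in P$ with $w_v>0$ has $b_v\ge2.9\theta+w_v$. So with probability at least $0.98$,
$$b\le2.1\,\theta\qquad\text{and}\qquad\sum_{v\in P:\ b_v\ge2.9\theta}b_v\ge1000k.\tag{4}$$
Fix such a pool.

*Step 2: estimate all effects at once.* Test $T\setminus X$ for $O(K\theta^{-1}\log n)$ independent samples $X$. For $v\in P$, let $\hat b_v$ be the fraction of unfaithful outcomes among the samples with $v\in X$. Each such outcome is unfaithful with probability $b_v$.

With a large enough constant in the sample size, Chernoff bounds give the following with probability at least $0.99$. Every $v\in P$ occurs in $\Omega(\theta^{-1}\log n)$ samples, and
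$$|\hat b_v-b_v|\le0.01\max(b_v,\theta)\qquad\text{for all }v\in P.\tag{5}$$

By (4) and (5), the neurons with $\hat b_v\ge2.8\theta$ have total estimate at least $990k$. Choose an inclusion-minimal set $L$ of them with $\sum_{v\in L}\hat b_v\ge10k$. This sum is at most $10k+1$, so $|L|\le4k/\theta$. For $v\in L$ we have $b_v\ge0.99\,\hat b_v$ and $b\le0.75\,\hat b_v$. Hence
$$\sum_{v\in L}(b_v-b)\ge2k .$$

*Step 3: find a common circuit.* Draw a fresh $X$. Test $C=T\setminus X$, and test $C-v$ for every $v\in L$.

The event that $\Phi(C)=1$ and $\Phi(C-v)=0$ has probability at least $b_v-b$. It implies that $v$ lies in $C$ and is a breaking point. So the number $Y$ of breaking points found satisfies $\mathbb EY\ge2k$ and $Y\le|L|$. It follows that
$$\Pr[Y\ge k]\ge k/|L|\ge\theta/4 .$$
Repeat this step $\lceil20/\theta\rceil$ times. With probability at least $0.99$, some repetition finds $k$ breaking points.

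Step 2 uses $O(k\theta^{-3}\log n)$ tests, and Step 3 uses $O(k\theta^{-2})$. Any answer returned has been verified by direct tests. ∎

### C.4 The algorithm

**Theorem 3.** There is a randomized algorithm for $k$-QMC whose output is always correct and whose expected number of tests is $O(k^2+k\log^6n)$ on every faithfulness predicate.

*Proof.* One run starts with $S=H$ and proceeds as follows.

**Stage 1 (prune in batches).** While $|S|>200K\ln n$, test $\lceil10\ln n\rceil$ independent samples of $S^{1/K}$.

- If one is faithful, replace $S$ by it.
- If none is, go to Stage 2 with the pair $(S,1/K)$.

If the loop ends because $S$ is small, go to Stage 3.

**Stage 2 (refine a fragile pair).** Draw $O(\theta^{-1}\log n)$ probes from the current pair $(S,s)$. For each candidate, test whether its set is faithful, and estimate its failure rate from $O(\theta^{-1}\log n)$ samples. Accept it if the set is faithful and the estimate is at least $1.5\theta$.

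- If some candidate is accepted, make it the current pair and repeat Stage 2.
- Otherwise, draw $\lceil200/\theta\rceil$ fresh probes and apply Lemma 6 to the pair $(T,r)$ of each. Return any answer found, and end the run.

**Stage 3 (finish a small circuit).** While $|S|\ge2k$, test $S-v$ for $\lceil10\ln n\rceil$ independent uniform choices of $v\in S$.

- If one is faithful, replace $S$ by it.
- If none is, test all children of $S$, return $k$ breaking points if there are that many, and end the run.

Once $|S|<2k$, apply Theorem 1 to the subsets of $S$, with parameter $\min(k,|S|)$.

In the analysis, "with high probability" means with probability $1-O(1/n)$ over the whole run. Each such claim follows from Chernoff and union bounds, with sufficiently large constants in the sample sizes of Stage 2.

*Analysis of Stage 1.* A sample ablates at least $|S|/(2K)\ge100\ln n$ neurons in expectation. With high probability, every sample ablates at least $|S|/(4K)$ neurons. The stage then has $O(K\log n)$ rounds and uses $O(K\log^2n)$ tests. With high probability, it passes to Stage 2 only if $u(S,1/K)\ge1/2$. In that case $(S,1/K)$ is $\theta$-fragile.

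*Analysis of Stage 2.* With high probability, every $2\theta$-fragile candidate is accepted and every accepted candidate is $\theta$-fragile. The current pair then stays $\theta$-fragile, so $s\ge\theta/n$. Each repetition at least halves $s$. Hence there are $O(\log n)$ repetitions, using $O(\theta^{-2}\log^3n)$ tests in total.

Suppose that a probe from the current pair has a $2\theta$-fragile candidate with probability at least $\theta/20$. Then, with high probability, the stage draws one and repeats. So we may assume that this probability is below $\theta/20$ at the pair where the repetitions stop.

By Lemma 5, a fresh probe from that pair is rich with probability at least $\theta/20$. Each application of Lemma 6 thus returns an answer with probability at least $\theta/40$. One of the $\lceil200/\theta\rceil$ applications does so with probability at least $1-e^{-5}$. Together they use $O(k\theta^{-4}\log n)$ tests.

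*Analysis of Stage 3.* The loop has $O(K\log n)$ rounds and uses $O(K\log^2n)$ tests. With high probability, it tests all children only if at least half the neurons of $S$ are breaking points. Since $|S|\ge2k$, it then finds $k$ of them. The final call to Theorem 1 uses $O(k^2)$ tests.

Altogether, with probability at least $0.9$, a run returns an answer within
$$O\bigl(k^2+K\log^2n+\theta^{-2}\log^3n+k\theta^{-4}\log n\bigr)=O\bigl(k^2+k\log^5n\,(\log\log n)^4\bigr)$$
tests. Restart whenever a run exceeds this budget, reaches a pair with $s<\theta/n$, or ends without an answer. The expected number of runs is constant. Every answer has either been verified by tests or produced by Theorem 1, so it is correct. ∎

## D Lower bounds for randomized procedures

**Theorem 4.** $R(n,k)=\Omega(k^2+k\log n)$ for $1\le k\le n$, even for predicates that are conjunctions of $k$ clauses.

*Proof.* By averaging over random seeds, it suffices to bound deterministic procedures on a random predicate. We use two distributions.

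*A hidden set.* Choose a uniform $k$-element set $U\subseteq H$, and let $\Phi(C)=1$ exactly when $U\subseteq C$. Every correct answer names $U$ as its set of breaking points. A procedure making $t$ tests has at most $2^t$ possible outputs, so it succeeds with probability at most $2^t/\binom nk$. Hence
$$R(n,k)\ge k\log_2(n/k)-1.\tag{6}$$

*A hidden order.* Let $k\ge2$ and $m=\lfloor k/2\rfloor$. Choose a uniform ordering $\pi_1,\dots,\pi_k$ of $\{1,\dots,k\}$. Call $\{1,\dots,k\}\setminus C$ the *trace* of $C$. Let $C$ be faithful exactly when its trace is a prefix $\{\pi_1,\dots,\pi_j\}$ with $0\le j\le m$. This predicate is the conjunction of the clause $x_{\pi_{m+1}}$ and the clauses $x_{\pi_{j+1}}\vee\neg x_{\pi_j}$ for $1\le j<k$.

Neurons outside $\{1,\dots,k\}$ are never breaking points. If $j<m$, then $\pi_{j+1}$ is not one either, so $C$ has fewer than $\min(k,|C|)$ breaking points. A correct output must therefore have as its trace the prefix of length $m$.

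At the cost of one extra test, assume that the procedure tests its output. We may also assume that it never tests the empty trace or the same trace twice. Let it make at most $t$ tests.

Its decision tree has at most $\binom ti$ leaves with exactly $i$ positive answers. At a leaf where it can succeed, the positive traces are nested, with sizes $0<j_1<\dots<j_i=m$. Put $j_0=0$. The probability that these $i$ fixed sets are all prefixes of $\pi$ is
$$\frac{(k-m)!\,\prod_{a=1}^i(j_a-j_{a-1})!}{k!}\;\le\;\binom km^{-1}\frac{(m-i+1)!}{m!}\;\le\;2^{-m}\Bigl(\frac em\Bigr)^{i-1}.$$
The last step uses $\binom km\ge2^m$, and the fact that the $i-1$ largest factors of $m!$ have product at least $(m!)^{(i-1)/m}\ge(m/e)^{i-1}$.

The success probability is thus at most
$$2^{-m}\sum_{i\ge1}\binom ti\Bigl(\frac em\Bigr)^{i-1}\le m\,2^{-m}e^{et/m}.$$
For this to reach $2/3$, we need $t=\Omega(m^2)=\Omega(k^2)$ once $k$ exceeds an absolute constant.

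Since $k\log_2n\le k\log_2(n/k)+k^2$, this bound and (6) together prove the theorem. For bounded $k$, (6) suffices alone. ∎

The last part of the following corollary uses a theorem of Chattopadhyay, Dahiya and Mahajan (2023): a total search problem on Boolean inputs with pseudo-deterministic query complexity $t$ has deterministic query complexity $O(t^3)$.

**Corollary 1.** Let $2\le k\le n$.

1. $D(n,k)=\Theta(kn)$.
2. $R(n,k)=\Theta(k^2)$ whenever $k\ge\log^6n$.
3. Every reproducible procedure for $k$-QMC makes $\Omega((kn)^{1/3})$ tests on some predicate.

*Proof.* In (1), the upper bound is Theorem 1. The lower bound follows from Theorem 2 when $k\le n/2$, and from Theorem 4 otherwise.

Part (2) follows from Theorem 4 and from stopping the algorithm of Theorem 3 after three times its expected cost bound.

For (3), regard $k$-QMC as a search problem on the $2^n-2$ unconstrained values of $\Phi$. It is total by Theorem 1. The cited theorem and part (1) give the claim. ∎
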